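\documentclass[pre,amsmath,amssymb]{revtex4}

\def\x{{\bf x}}
\def\C{{\bf C}}
\def\M{{\bf M}}
\def\G{{\bf G}}
\def\T{{\dagger}}
\def\E{{\mathcal E}}
\def\P{{\mathbb P}}
\def\var{{\rm var}}
\def\ve{\varepsilon}

\begin{document}

\title{Optimal quadratic and higher-order forms for continuous-time random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The time averaged (TA) mean square displacement (MSD) of a
subdiffusive continuous-time random walk stays random however long the
trajectory is.  We ask how much of this scatter survives when the TA
MSD is replaced by the best possible quadratic form.  For Gaussian
jumps and a log-convex waiting time distribution with tail exponent
$0<\alpha<1$, we prove that the smallest relative variance of a
quadratic form of $N$ positions is asymptotically $c_\alpha/\ln N$,
where $c_\alpha=2[\psi(1)-\psi(\alpha)]$ and $\psi$ is the digamma
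function.  Any fixed bias of the jumps lowers this minimum to
$2(c_\alpha/\ln N)^2$.  Both laws follow from one formula, which holds
uniformly in the bias and extends to homogeneous forms of every even
degree.  We construct asymptotically optimal forms explicitly and
prove matching lower bounds.  For an aged walk, the scatter can be
removed if and only if the measurement is much longer than the age.
\end{abstract}

\maketitle

\section{Introduction}

A transport coefficient extracted from one trajectory is useful only
if another trajectory would give nearly the same number.  This fails
for a tracer that is repeatedly immobilized for times with an infinite
mean.  In the standard model of such motion, the continuous-time
random walk (CTRW), the time averaged (TA) mean square displacement
(MSD) keeps a broad distribution for arbitrarily long measurements
\cite{He08,Lubelski08}.  The ratio $\kappa_2/\kappa_1^2$ of its
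variance to its squared mean, known as the ergodicity breaking
parameter, has a positive limit.  This limit is a common signature of
weak ergodicity breaking in single-particle tracking \cite{Metzler14}.

We consider a CTRW $\x=(x_1,\ldots,x_N)^\T$ on a discrete time axis,
started from $x_0=0$.  The waiting times between jumps are independent
and take the value $k\geq1$ with probability $f_k>0$.  We set $I_k=1$
if a jump occurs at time $k$, and $I_k=0$ otherwise.  The increments
are
\begin{equation*}
y_k\equiv x_k-x_{k-1}=I_k\xi_k ,
\end{equation*}
where the $\xi_k$ are Gaussian variables with mean $\mu$ (the bias)
and variance $\sigma^2$, independent of each other and of the waiting
times.  Throughout the paper we assume that
\begin{equation}
\label{eq:f}
f_k\simeq A\,k^{-1-\alpha}\quad(0<\alpha<1),\qquad
f_k^2\leq f_{k-1}f_{k+1}\quad(k\geq2),
\end{equation}
where $\simeq$ means that the ratio of the two sides tends to $1$.
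The second condition (log-convexity) holds for the pure power law, for
the Sibuya and discretized Pareto laws, and for every mixture of
geometric laws, i.e., for escape from traps with random rates.

For a Gaussian process with mean $\x^0$ and covariance matrix $\C$,
Grebenkov \cite{Grebenkov13} minimized the variance of the quadratic
form $\chi=\frac12(\x^\T\M\x)$ over all symmetric matrices $\M$ at
fixed mean.  He found
\begin{equation}
\label{eq:Gauss}
\frac{\kappa_1^2}{\kappa_2^{\rm opt}}=\frac N2+\frac{\gamma^2}{2(1+2\gamma)},
\qquad \gamma=(\x^{0,\T}\C^{-1}\x^0).
\end{equation}
He also recalled that the same ratio $\kappa_2/\kappa_1^2$, evaluated
for the TA MSD, is what reveals ergodicity breaking in CTRWs.  This
suggests posing the optimization problem for the CTRW itself.  Does
the scatter belong to the process, or only to the matrix chosen to
analyze it?  What is the smallest ergodicity breaking parameter of a
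quadratic form?  Does a bias help, as it does in Eq. (\ref{eq:Gauss})?

The CTRW literature deals mostly with prescribed averages.  Their
fluctuations are known in the presence of aging \cite{Schulz13} or
bias \cite{Akimoto18}, and a matrix formula for the variance of the TA
MSD covers general randomly modulated Gaussian processes
\cite{Lanoiselee26}.  Shafir and Burov \cite{Shafir26} recover
self-averaging by conditioning on the number of jumps, which changes
the ensemble rather than the form.  The closest earlier results come
from probability theory.  Chung and Erd\H{o}s \cite{Chung51}
discovered that logarithmic averages of the returns of a recurrent
random walk converge to a constant.  Extensions and fluctuations of
such averages were studied in \cite{Aaronson92,Marcus95,Csaki95}.  In
our setting they correspond to the form $\sum_k k^{-\alpha}y_k^2$,
whose self-averaging is therefore essentially classical.  Variances of
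order $1/\ln N$ were also obtained by Boyer {\it et al.}
\cite{Boyer12,Boyer13} for weighted sums of squared positions of
Brownian and fractional Brownian motions.  There the logarithm comes
from the restriction to diagonal matrices $\M$, as
Eq. (\ref{eq:Gauss}) shows.  To our knowledge, the minimum over all
quadratic forms of a CTRW has not been determined, even in order of
magnitude.

In this paper, we find its exact asymptotic behavior.  Let
\begin{equation}
\label{eq:defs}
c_\alpha=2[\psi(1)-\psi(\alpha)],\qquad L=\ln N,\qquad
L_\mu=\max\Bigl\{0,\ln\frac{N}{k_\mu}\Bigr\},\qquad
k_\mu=\max\bigl\{1,(\sigma/|\mu|)^{2/\alpha}\bigr\},
\end{equation}
where $\psi=\Gamma'/\Gamma$, and $k_\mu=\infty$, $L_\mu=0$ for
$\mu=0$.  The bias starts to dominate the displacement at times of
order $k_\mu$.  We prove that
\begin{equation}
\label{eq:main}
\frac{\kappa_1^2}{\kappa_2^{\rm opt}}\simeq
\frac{L}{c_\alpha}+\frac12\Bigl(\frac{L_\mu}{c_\alpha}\Bigr)^2
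\qquad(N\to\infty),
\end{equation}
uniformly in $\mu$ and $\sigma$.  Without bias, logarithmic averaging
thus cannot be improved, even by a constant factor.  With a fixed
bias, however weak, suitable cross terms $y_jy_k$ gain a second power
of the logarithm.  We obtain Eq. (\ref{eq:main}) as a special case of
a formula for homogeneous forms of any even degree.  We then compare
the optimum with the TA MSD and with the Gaussian benchmark, and treat
aged walks.

\section{Moments of quadratic forms}

We first collect the properties of the jump times that are needed
below.  Since the ratio $\kappa_2/\kappa_1^2$ of a homogeneous form
does not depend on the unit of length, we set $\sigma=1$.  The letter
$C$ denotes positive constants which, unless stated otherwise, depend
only on the waiting time distribution and on the degree of the form.

Let $u_k=\langle I_k\rangle$, with $u_0=1$.  The renewal property
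gives
\begin{equation}
\label{eq:corr}
\langle I_{k_1}\cdots I_{k_r}\rangle=u_{k_1}u_{k_2-k_1}\cdots u_{k_r-k_{r-1}}
\qquad(k_1<\cdots<k_r).
\end{equation}
By a theorem of de Bruijn and Erd\H{o}s \cite{deBruijn53},
log-convexity of $f_k$ implies $u_k^2\leq u_{k-1}u_{k+1}$ for all
$k\geq1$.  Being bounded and log-convex, both sequences are
nonincreasing.  Karamata's Tauberian theorem for monotone sequences
\cite{Feller}, applied to $\sum_k u_kz^k=(1-\sum_kf_kz^k)^{-1}$, gives
the first of the relations
\begin{equation}
\label{eq:u}
u_k\simeq\frac{\alpha\sin\pi\alpha}{\pi A}\,k^{\alpha-1},\qquad
\rho_k\equiv\ln\frac{u_{k-1}}{u_k}\simeq\frac{1-\alpha}{k}.
\end{equation}
The second one holds because $\rho_j$ is nonincreasing and its sum
over $k<j\leq sk$ tends to $(1-\alpha)\ln s$ for every $s>1$.  In
particular,
\begin{equation}
\label{eq:ratio}
1\leq u_{k-j}/u_k\leq1+Cj/k\qquad(0\leq j\leq k/2).
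\end{equation}
The constant $c_\alpha$ enters through the limit
\begin{equation}
\label{eq:c}
\lim_{k\to\infty}\sum_{j=1}^{k-1}\frac1j\Bigl(\frac{u_{k-j}}{u_k}-1\Bigr)
=\int_0^1\frac{(1-s)^{\alpha-1}-1}{s}\,ds=\frac{c_\alpha}{2}.
\end{equation}
Indeed, this is a Riemann sum in $s=j/k$ whose integrand is dominated
by $C(1-s)^{\alpha-1}$, by Eqs. (\ref{eq:u}, \ref{eq:ratio}).

Every quadratic form of $\x$ can be written as
$\chi=\sum_kw_ky_k^2+\sum_{j<k}w_{jk}y_jy_k$.  For $\mu=0$, the second
sum has zero mean and is uncorrelated with the first, so it can only
increase the variance.  When it is omitted, one has, with
$v_k=w_ku_k$,
\begin{equation}
\label{eq:G}
\kappa_1=\sum_kv_k,\qquad\kappa_2=\sum_{j,k}v_j\G_{jk}v_k,\qquad
\G_{jk}=\frac{u_{|j-k|}}{u_{\max\{j,k\}}}-1+\frac{2\delta_{jk}}{u_k}.
\end{equation}
(The first term of $\G$ is a symmetrized Martin kernel, as used in
\cite{Benjamini95} to estimate hitting probabilities.)  Hence
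$\kappa_1^2/\kappa_2^{\rm opt}=\sum_{j,k}[\G^{-1}]_{jk}$ for an
unbiased walk.  This expression does not display the dependence on
$N$, and it does not apply when $\mu\ne0$, because the cross terms
then contribute to the mean.  We will therefore proceed differently.

\section{Optimal forms}
\label{sec:opt}

Let $\E_p$ be the infimum of $\kappa_2/\kappa_1^2$ over all
homogeneous polynomials $\chi$ of degree $p$ in $x_1,\ldots,x_N$ with
$\kappa_1\neq0$.  As in \cite{Grebenkov13}, the coefficients may
depend on all parameters of the process.  Our main result is the
following.

{\it Under the assumptions (\ref{eq:f}), for each even $p\geq2$,
\begin{equation}
\label{eq:general}
\frac1{\E_p}\simeq F_p(L,L_\mu)\equiv
\sum_{2i+j=p}\frac{(L/c_\alpha)^i\,(L_\mu/c_\alpha)^j}{i!\,j!}
\qquad(N\to\infty),
\end{equation}
uniformly in $\mu$ and $\sigma$, the sum being over integers
$i,j\geq0$.}

For $p=2$, this is Eq. (\ref{eq:main}).  The idea of the proof is as
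follows.  After averaging over the jump lengths, $1-\chi$ becomes a
polynomial $Q$ in the $I_k$.  It equals $1$ on the immobile
trajectory, $Q(0)=1$, and it should be as small as possible in mean
square.  Each factor $I_k$ allowed in the monomials of $Q$ gains one
logarithm.  At early times, $k\ll k_\mu$, such a factor must be read
from $y_k^2$ and uses two units of degree.  At late times it can be
read from $y_k$ and uses only one.

Accordingly, we split the time axis at a point $b$ into an {\it early}
zone $k\leq b$ and a {\it late} zone $k>b$.  We call $\ln(t'/t)$ the
logarithmic length of an interval with endpoints $t<t'$.  The
logarithmic lengths of the two zones will satisfy
\begin{equation}
\label{eq:zones}
L_{\rm e}=L-L_\mu+O(L^{1/3}),\qquad L_{\rm l}=L_\mu+O(L^{1/3}),
\end{equation}
where the length of an absent zone is $0$.  Put $D=\sqrt L+L_\mu$.
Since $p$ is even, $F_p(L,L_\mu)\geq D^p/C$.  Passing from $(L,L_\mu)$
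to $(L_{\rm e},L_{\rm l})$ changes the first argument by $O(D)$ and
the second by $O(L^{1/3})$, so it changes $F_p$ by
$O(L^{1/3}D^{p-1})=o(D^p)$.  Thus Eq. (\ref{eq:zones}) implies
\begin{equation}
\label{eq:stable}
F_p(L_{\rm e},L_{\rm l})\simeq F_p(L,L_\mu).
\end{equation}
All error terms in this section are uniform in $\mu$.  The symbols $O$
and $o$ refer to fixed values of the auxiliary parameters $m$ and
$\ve$.

\subsection{Construction of the form}
\label{sec:upper}

We take $b=\min\{k_\mu,N\}$ and discard a zone if its logarithmic
length is below $L^{1/3}$.  Fix an integer $m>p$ and divide each
remaining zone into $m$ blocks of equal logarithmic length.  The block
$\nu$ thus has length $B_\nu=L_{\rm e}/m$ or $L_{\rm l}/m$.  Removing
its initial part of logarithmic length $L^{1/4}$ leaves a window
$W_\nu$, on which we form the logarithmic average
\begin{equation*}
Z_\nu=\frac1{H_\nu}\sum_{k\in W_\nu}\frac{I_k}{ku_k},\qquad
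H_\nu=\sum_{k\in W_\nu}\frac1k\simeq B_\nu .
\end{equation*}
Its mean is $1$, and Eqs. (\ref{eq:corr}, \ref{eq:c}) give
\begin{equation}
\label{eq:varZ}
\var\,Z_\nu\leq\frac1{H_\nu^2}\sum_{k\in W_\nu}\biggl[\frac1{k^2u_k}
+\frac2k\sum_{j=1}^{k-1}\frac1j\Bigl(\frac{u_{k-j}}{u_k}-1\Bigr)\biggr]
\simeq\frac{c_\alpha}{B_\nu}.
\end{equation}
If $j<k$ lie in different windows, then $j/k\leq e^{-L^{1/4}}$.  By
Eqs. (\ref{eq:corr}, \ref{eq:ratio}), polynomials $P_\nu$ with
nonnegative coefficients in the variables $I_k$, $k\in W_\nu$,
therefore satisfy
\begin{equation}
\label{eq:factor}
\Bigl\langle\prod_\nu P_\nu\Bigr\rangle
=\bigl[1+O(e^{-L^{1/4}})\bigr]\prod_\nu\langle P_\nu\rangle .
\end{equation}

Let $S$ run over all sets of $i$ early and $j$ late windows with
$2i+j=p$, and define
\begin{equation}
\label{eq:Q}
Q=\frac1\Sigma\sum_S\prod_{\nu\in S}\frac{B_\nu}{c_\alpha}(1-Z_\nu),\qquad
\Sigma=\sum_S\prod_{\nu\in S}\frac{B_\nu}{c_\alpha}
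\geq\Bigl(1-\frac pm\Bigr)^pF_p(L_{\rm e},L_{\rm l}).
\end{equation}
Then $Q(0)=1$.  If the $Z_\nu$ were independent, the terms of $Q$
would be orthogonal, and Eq. (\ref{eq:varZ}) would give
\begin{equation}
\label{eq:Qupper}
\langle Q^2\rangle\leq[1+o(1)]/\Sigma .
\end{equation}
Now $Q^2$ is a combination, with bounded coefficients, of a bounded
number of monomials in which each $Z_\nu$ has power at most $2$.  By
Eq. (\ref{eq:factor}), the dependence between windows changes
$\langle Q^2\rangle$ by $O(e^{-L^{1/4}})$.  As $\Sigma=O(L^p)$,
Eq. (\ref{eq:Qupper}) holds for the actual process.

It remains to convert $1-Q$ into a homogeneous form.  We expand
$1-Q=\sum_Sq_S\prod_{\nu\in S}Z_\nu$, where now $S$ is nonempty,
$2i+j\leq p$, and $|q_S|\leq1$.  For each $S$ we choose exponents
$r_\nu\geq1$ ($\nu\in S$) that sum to $p$ and are even for early
windows.  This is possible because $p$ is even.  The required form is
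\begin{equation}
\label{eq:chi}
\chi=\sum_Sq_S\prod_{\nu\in S}Z_\nu^{(r_\nu)},\qquad
Z_\nu^{(r)}=\frac1{H_\nu\langle\xi^r\rangle}\sum_{k\in W_\nu}\frac{y_k^r}{ku_k}.
\end{equation}
Given the jump times, the factors of each product are independent.
The factor $Z_\nu^{(r)}$ has conditional mean $Z_\nu$ and conditional
variance
\begin{equation*}
\Delta_\nu=\frac{\theta_r}{H_\nu^2}\sum_{k\in W_\nu}\frac{I_k}{(ku_k)^2},\qquad
\theta_r=\frac{\var\,\xi^r}{\langle\xi^r\rangle^2}.
\end{equation*}
For Gaussian jumps, $\theta_r\leq C$ if $r$ is even, and $\theta_r\leq
C\max\{1,\mu^{-2}\}=Ck_\mu^\alpha$ if $r$ is odd.  All windows lie
beyond $e^{L^{1/4}}$, and the late ones beyond $k_\mu e^{L^{1/4}}$.
Hence $\langle\Delta_\nu\rangle=O(e^{-\alpha L^{1/4}})$ for all the
exponents used.  The conditional variance of a product in
Eq. (\ref{eq:chi}) is $\prod_\nu(Z_\nu^2+\Delta_\nu)-\prod_\nu Z_\nu^2$.
Each term of its expansion contains some $\Delta_\nu$, so its mean is
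$O(e^{-\alpha L^{1/4}})$ by Eq. (\ref{eq:factor}).  Consequently,
\begin{equation*}
\kappa_2+(1-\kappa_1)^2=\langle(1-\chi)^2\rangle
=\langle Q^2\rangle+O(e^{-\alpha L^{1/4}})\leq[1+o(1)]/\Sigma .
\end{equation*}
In particular, $\kappa_1\to1$.  Using Eqs. (\ref{eq:stable},
\ref{eq:Q}) and letting first $N\to\infty$ and then $m\to\infty$, we
obtain $\limsup\E_pF_p(L,L_\mu)\leq1$.

\subsection{Elimination of the jump lengths}
\label{sec:reduce}

We now show that no form does better.  Call a polynomial $Q$ in the
$I_k$ {\it admissible} if $Q(0)=1$ and each of its monomials, with $i$
early and $j$ late factors, satisfies $2i+j\leq p$.  Let $\chi$ be any
homogeneous form of degree $p$ with $\kappa_1=1$.  We claim that, for
zones obeying Eq. (\ref{eq:zones}), there is an admissible $Q$ with
\begin{equation}
\label{eq:reduce}
\kappa_2\geq[1-o(1)]\,\langle Q^2\rangle ,
\end{equation}
where $o(1)$ does not depend on $\chi$.

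If $L_\mu>L-2L^{1/3}$, we declare all times late and take for $Q$ the
average of $1-\chi$ over the $\xi_k$.  Since $I_k^2=I_k$, this is an
admissible polynomial, and Eq. (\ref{eq:reduce}) is Jensen's
inequality.

Otherwise, we put $b=\lfloor Ne^{-L_\mu-L^{1/3}}\rfloor$.  Both zones
then have diverging logarithmic lengths, and $\mu^2b^\alpha\leq
e^{-\alpha L^{1/3}}$.  Let $Q$ be the average of $1-\chi$ over the
$\xi_k$, with the mean of the early $\xi_k$ replaced by zero.  A
monomial of $\chi$ that contains an early $y_k$ to the first power
averages to zero, so $Q$ is admissible.  Let $n_{\rm e}$ be the number
of early jumps.  The likelihood ratio that shifts the means of
$n_{\rm e}$ unit Gaussians by $\mu$ has second moment
$e^{\mu^2n_{\rm e}}$.  The Cauchy--Schwarz inequality at fixed jump
times then gives $Q^2\leq e^{\mu^2n_{\rm e}}\langle(1-\chi)^2\,|\,I\rangle$,
whence
\begin{equation}
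\label{eq:tilt}
\kappa_2\geq\langle Q^2e^{-\mu^2n_{\rm e}}\rangle
\geq e^{-1/L}\Bigl[\langle Q^2\rangle-\P\{\mu^2n_{\rm e}>1/L\}\max Q^2\Bigr].
\end{equation}

To bound the last term, let $U=u_1+\cdots+u_b\leq Cb^\alpha$.
Equation (\ref{eq:corr}) gives $\langle\binom{n_{\rm e}}{r}\rangle\leq
U^r$ for every $r$, so that $\langle(1+\frac1{2U})^{n_{\rm e}}\rangle\leq2$.
By Markov's inequality,
\begin{equation*}
\P\{\mu^2n_{\rm e}>1/L\}\leq2\exp\bigl[-e^{\alpha L^{1/3}}/(CL)\bigr],
\end{equation*}
which decays faster than any power of $N=e^L$.  On the other hand,
each configuration with at most $p$ jumps in $[1,N]$ has probability
at least $f_{N+1}^{p+1}$, so that $Q^2\leq N^C\langle Q^2\rangle$ on
these configurations.  The multilinear polynomial $Q$ has at most
$(N+1)^p$ coefficients, and each is an alternating sum of at most
$2^p$ such values.  Therefore $\max Q^2\leq N^C\langle Q^2\rangle$,
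and Eq. (\ref{eq:tilt}) yields Eq. (\ref{eq:reduce}).

\subsection{Lower bound}
\label{sec:lower}

For later use, we allow the observation to start at a time $a\geq1$,
so that the zones partition $[a,N]$ and $Q$ depends only on
$I_a,\ldots,I_N$.  We assume that each zone is either absent or has a
diverging logarithmic length, and prove that
\begin{equation}
\label{eq:core}
\langle Q^2\rangle\geq\frac{1-o(1)}{F_p(L_{\rm e},L_{\rm l})}
\qquad\mbox{uniformly over admissible $Q$.}
\end{equation}
Together with Eqs. (\ref{eq:stable}, \ref{eq:reduce}), this completes
the proof of Eq. (\ref{eq:general}).

The approximate factorization (\ref{eq:factor}) is of no use here,
because an arbitrary $Q$ may have large coefficients of both signs.
We need exact independence.  It is provided by the classical
representation of a log-convex renewal sequence by random cutouts
\cite{Kendall68,Mandelbrot72,Fitzsimmons85}, which we recall.  Let
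each finite interval $J$ of positive integers, with $|J|$ points, be
{\it cut out} independently with probability $1-e^{-\lambda_{|J|}}$,
where $\lambda_l=\rho_l-\rho_{l+1}\geq0$.  Set $I_k=1$ if $k$ belongs
to no cut interval.  The intervals that contain $k_i$ but not
$k_{i-1}$ (with $k_0=0$) have total weight
\begin{equation*}
\sum_J\lambda_{|J|}=\rho_1+\cdots+\rho_{k_i-k_{i-1}}=-\ln u_{k_i-k_{i-1}} .
\end{equation*}
This reproduces Eq. (\ref{eq:corr}), and thus the law of the $I_k$.
If only the intervals inside $(0,n)$ are used, one obtains the process
conditioned on $I_n=1$, which we call a {\it bridge} of length $n$.

Fix $0<\ve<1/4$ and observe a bridge on the window $W=[g,(1-\ve)n]$,
where $g\geq1$ is an integer.  Let $K_r$ be the maximum of
$P(0)^2/\langle P^2\rangle$ over polynomials $P$ of degree at most $r$
in the $I_k$, $k\in W$.  (This is the reciprocal of a Christoffel
function.)  In Appendices \ref{sec:linear} and \ref{sec:crude}, we
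show that, as $\ell\equiv\ln(n/g)\to\infty$,
\begin{equation}
\label{eq:K}
K_1\leq[1+o(1)]\,\frac{\ell}{c_\alpha},\qquad K_r\leq(C\ell)^r ,
\end{equation}
uniformly in $g$, with $C$ independent of $\ve$.

Divide each zone into $m$ blocks of equal logarithmic length $B_\nu$.
Let $a_1<a_2<\cdots$ be their right endpoints, rounded down, and
$a_0=0$.  We condition on the state of all intervals that contain one
of the points $a_\nu$.  The other intervals that matter lie inside the
segments $(a_{\nu-1},a_\nu)$, where they generate {\it independent}
bridges of lengths $n=a_\nu-a_{\nu-1}$.  Under the conditioning, each
$I_k$ is either identically zero or equal to the corresponding bridge
variable.  Hence $Q$ becomes an admissible polynomial of the bridge
variables.

Call the conditioning {\it good} if, for each $\nu\geq1$, some cut
interval contains $[(1-\ve)a_\nu,(1+\ve)a_\nu]$.  The intervals that
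contain $[j,k]$ have total weight $\rho_{k-j+1}+\cdots+\rho_k$, so
none of them is cut with probability $u_k/u_{k-j}$.  By
Eq. (\ref{eq:u}),
\begin{equation}
\label{eq:good}
\P\{\mbox{good}\}\geq1-2m(2\ve)^{1-\alpha}-o(1).
\end{equation}
For a good conditioning, $Q$ depends on the bridge $\nu$ only through
the window $[g,(1-\ve)n]$, counted from $a_{\nu-1}$.  Here $g=a$ for
$\nu=1$, and $g=\lceil\ve a_{\nu-1}\rceil$ otherwise.  In both cases
$\ell=B_\nu+O(1)$.

In each window, we orthonormalize the monomials in order of increasing
degree.  Let $e_{\nu,r}$ be the sum of the squared values at $0$ of
the resulting polynomials of degree $r$.  Then $e_{\nu,0}=1$ and
$e_{\nu,r}=K_r-K_{r-1}\leq K_r$.  By independence, products of these
polynomials over the blocks are orthonormal, as in Hoeffding's
decomposition \cite{Hoeffding48}.  The polynomial $Q$ is a combination
of those products whose degrees $r_\nu$ sum to $i$ over the early
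blocks and to $j$ over the late ones, with $2i+j\leq p$.  The
Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:CS}
1=Q(0)^2\leq\langle Q^2\rangle_{\rm cond}\sum_{(r_\nu)}\prod_\nu e_{\nu,r_\nu},
\end{equation}
where $\langle\cdots\rangle_{\rm cond}$ is the conditional mean.

Fix $i$ and $j$.  There are $\binom mi\binom mj$ terms with all
$r_\nu\leq1$.  By the first bound in Eq. (\ref{eq:K}), they contribute
at most
\begin{equation*}
[1+o(1)]\,\frac{(L_{\rm e}/c_\alpha)^i(L_{\rm l}/c_\alpha)^j}{i!\,j!}.
\end{equation*}
There are at most $Cm^{i+j-1}$ other terms.  By the second bound, each
is at most $C(L_{\rm e}/m)^i(L_{\rm l}/m)^j$, so together they add a
fraction at most $C/m$.  The pairs with $2i+j<p$ are negligible: they
are dominated by the pair $(i,p-2i)$ if the late zone is present, and
by $(p/2,0)$ otherwise.  The sum in Eq. (\ref{eq:CS}) is therefore at
most $[1+C/m+o(1)]F_p(L_{\rm e},L_{\rm l})$.  With
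Eq. (\ref{eq:good}), we get
\begin{equation*}
\langle Q^2\rangle\,F_p(L_{\rm e},L_{\rm l})\geq
\frac{1-2m(2\ve)^{1-\alpha}}{1+C/m}-o(1).
\end{equation*}
Taking the limits $N\to\infty$, $\ve\to0$ and $m\to\infty$, in this
order, proves Eq. (\ref{eq:core}).

\subsection*{Sub-optimal matrix}

The exact optimal weights of an unbiased walk require the inversion of
$\G$, and thus the whole waiting time distribution.  Asymptotically,
the exponent $\alpha$ is enough.  For $\mu=0$, consider
\begin{equation}
\label{eq:sub}
\chi_{\rm sub}=\frac1{\ln N}\sum_{k=1}^N\frac{(x_k-x_{k-1})^2}{k^\alpha}.
\end{equation}
Define the generalized diffusion coefficient by $\langle
x_k^2\rangle\simeq2D_\alpha k^\alpha$.  Then $v_k\simeq2\alpha
D_\alpha/(k\ln N)$ in Eq. (\ref{eq:G}), and Eqs. (\ref{eq:ratio},
\ref{eq:c}) give $\kappa_1\to2\alpha D_\alpha$ and
$\kappa_2/\kappa_1^2\simeq c_\alpha/\ln N$.  Thus $\chi_{\rm
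sub}/(2\alpha)$ converges in mean square to $D_\alpha$.  By
Eq. (\ref{eq:main}), no quadratic form has an asymptotically smaller
relative variance, even if it is designed with full knowledge of the
process.

\section{Consequences for ergodicity breaking}

\subsection{Comparison with TA MSD}

For $\mu=0$, consider the weights $w_k=k^{\beta-\alpha}$ with
$\beta>0$.  The diagonal of $\G$ is then negligible, and the sums in
Eq. (\ref{eq:G}) become Riemann sums:
\begin{equation}
\frac{\kappa_2}{\kappa_1^2}\to\beta\int_0^1s^{\beta-1}(1-s)^{\alpha-1}ds-1
=\frac{\Gamma(1+\beta)\Gamma(\alpha)}{\Gamma(\alpha+\beta)}-1 .
\end{equation}
This limit is positive and increases with $\beta$.  The choice
$\beta=\alpha$ is the TA MSD at unit lag, and gives the known value
$2\Gamma^2(1+\alpha)/\Gamma(1+2\alpha)-1$ \cite{He08}.  The matrix
$\C^{-1}$, which is optimal for centered Gaussian processes, has
$w_k\propto1/u_k$ and corresponds to $\beta=1$.  Its limit
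$(1-\alpha)/\alpha$ is {\it larger} than that of the TA MSD.  The
Gaussian rule amplifies the late increments, whereas for a CTRW they
should be damped.  For $\alpha=1/2$, the ratio tends to $1$ for
$\C^{-1}$ and to $\pi/2-1$ for the TA MSD, while the optimal ratio
decays as $4\ln2/\ln N$.

\subsection{Comparison with the Gaussian benchmark}

The parameter $\gamma=(\x^{0,\T}\C^{-1}\x^0)$ is defined for the CTRW
as well.  It is the largest value of $\kappa_1^2/\kappa_2$ among
linear forms, i.e., $\gamma=1/\E_1$.  The arguments of
Secs. \ref{sec:upper}--\ref{sec:lower} also apply to $p=1$ whenever
the late zone is present, with $F_1=L_{\rm l}/c_\alpha$.  They give
$\gamma=[1+o(1)]L_\mu/c_\alpha+O(L^{1/3})$, so that
Eq. (\ref{eq:main}) can be written as
\begin{equation}
\frac{\kappa_1^2}{\kappa_2^{\rm opt}}\simeq\frac{\ln N}{c_\alpha}+\frac{\gamma^2}{2}.
\end{equation}
This differs from Eq. (\ref{eq:Gauss}) in two ways.  The term $N/2$ is
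replaced by $\ln N/c_\alpha$, and the denominator $1+2\gamma$ is
absent.  The second difference arises because $y_k$ and $y_k^2$ are
both {\it linear} in $I_k$.  In the notation of Eq. (\ref{eq:chi}),
the quadratic form $Z_1^{(2)}+Z_2^{(2)}-Z_1^{(1)}Z_2^{(1)}$ on two
late windows is close to $1-(1-Z_1)(1-Z_2)$.  The fluctuations of the
jump times thus cancel in it to first order.

\subsection{Aging}

Suppose now that only the increments $y_a,\ldots,y_N$ are recorded,
and let $\E_p$ refer to homogeneous forms of these increments.  For
fixed $\mu$ and even $p$,
\begin{equation}
\label{eq:aging}
\E_p\simeq d!\,\Bigl(\frac{c_\alpha}{\ln(N/a)}\Bigr)^d\quad(N/a\to\infty),\qquad
d=\begin{cases}p/2&(\mu=0),\\ p&(\mu\ne0).\end{cases}
\end{equation}
To see this, treat $[a,N]$ as a single zone, early if $\mu=0$ and late
otherwise.  The construction of Sec. \ref{sec:upper} applies with
$L=\ln(N/a)$, since the $\theta_r$ that it uses are now constants.
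For the lower bound, the average of $1-\chi$ over the jump lengths is
already admissible, so Jensen's inequality and Eq. (\ref{eq:core})
suffice.

Conversely, every form vanishes when there is no jump in $[a,N]$.  Its
ratio $\kappa_2/\kappa_1^2$ is at least the probability of this event,
so that
\begin{equation*}
\E_p\geq\sum_{s=0}^{a-1}u_s\sum_{k>N}f_k\geq\frac1C\Bigl(\frac aN\Bigr)^\alpha .
\end{equation*}
Hence $\E_p\to0$ if and only if $N/a\to\infty$.

\section*{Conclusion}

We determined, to leading order, the smallest relative variance of a
homogeneous form of any even degree for a subdiffusive CTRW.  The
positive limit of the usual ergodicity breaking parameter depends on
the choice of the TA MSD.  The logarithmic slowness of self-averaging
does not: no form of fixed degree does better than a power of $1/\ln
N$.  Equation (\ref{eq:general}) gives this power and its constant,
and describes how a bias doubles the power.  If the measurement is not
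much longer than the age of the walk, a finite scatter remains for
every form.

These results have a definite scope.  They concern homogeneous
polynomials, and do not constrain estimators that, for example, fit
the individual waiting times.  We have not estimated the corrections
to the leading order, which may be sizable for experimental values of
$N$.  Finally, the lower bound uses log-convexity through the cutout
representation.  We expect Eq. (\ref{eq:general}) to hold under the
tail condition in Eq. (\ref{eq:f}) alone, but have not proved it.

\appendix

\section{Linear polynomials of a bridge}
\label{sec:linear}

We prove the first bound in Eq. (\ref{eq:K}).  Let $Y=\sum_kw_kI_k$,
with $w_k=0$ outside $W$, and $V=\var\,Y$.  For $P=P(0)+Y$, one has
$P(0)=\langle P\rangle-\langle Y\rangle$ and $\langle
P^2\rangle=\langle P\rangle^2+V$.  Hence $K_1=1+\sup_Y\langle
Y\rangle^2/V$.  We write $V$ as the energy of an electrical network
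whose conductances are the expected numbers of crossings (a network
also used in \cite{Benjamini07}).  We then test it against a flow, as
in Thomson's principle.

The jump times $0=T_0<T_1<\cdots$ of the bridge form a Markov chain
that ends at $n$.  It makes the step $s\to t$ with probability
$u_sf_{t-s}u_{n-t}/u_n\geq u_sf_{t-s}$.  Let $h_t$ be the mean of
$\sum_{k\geq t}w_kI_k$ given that the chain visits $t$, and let $\bar
h_s=h_s-w_s$ be the mean of $h$ at the point visited next after $s$.
Then $h_0=\langle Y\rangle$, and $h_t=0$ for $t>(1-\ve)n$.  Since
$Y-h_0=\sum_j(h_{T_{j+1}}-\bar h_{T_j})$ is a sum of martingale
increments,
\begin{equation}
\label{eq:energy}
V\geq\sum_{0\leq s<t\leq n}u_sf_{t-s}(h_t-\bar h_s)^2 .
\end{equation}

Fix $R>1$ and $\eta>0$, and then a large number $H$.  In this
appendix, $C$ may depend on $R$, $H$ and $\ve$.  We pass to
logarithmic time by setting
\begin{equation*}
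\phi(z)=h_{\lceil e^z\rceil},\qquad z_0=\ln(Hg),\qquad z_1=\ln(n/2)-R,\qquad
\omega(v)=\frac{\alpha\sin\pi\alpha}{\pi}\,\frac{e^v}{(e^v-1)^{1+\alpha}} .
\end{equation*}
For large $\ell$, one has $0<z_1-z_0\leq\ell$.  Consider
\begin{equation*}
\Omega=\int_{z_0}^{z_1}dz\int_{1/R}^Rdv\;\omega(v)\,[\phi(z+v)-\phi(z)]^2 .
\end{equation*}
In the variables $s'=e^z$ and $t'=e^{z+v}$, the measure
$\omega(v)\,dz\,dv$ has the density
$\frac{\alpha\sin\pi\alpha}{\pi}(s')^{\alpha-1}(t'-s')^{-1-\alpha}$.
On the domain of integration, $s'\geq H$ and $t'-s'\geq H/R$.  By
Eqs. (\ref{eq:f}, \ref{eq:u}), for large $H$ this density is at most
$(1+\eta)^2u_sf_{t-s}$ when $s<s'\leq s+1$ and $t-1<t'\leq t$.  On
this square, $\phi(z+v)-\phi(z)=h_t-h_{s+1}$, and therefore
\begin{equation*}
\Omega\leq(1+\eta)^2\sum_{\substack{0\leq s<t\leq n\\ t-s\geq H/R}}
u_sf_{t-s}(h_t-h_{s+1})^2 .
\end{equation*}
We write $h_t-h_{s+1}=(h_t-\bar h_s)-(h_{s+1}-\bar h_s)$ and apply
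Minkowski's inequality.  The first part is bounded by
Eq. (\ref{eq:energy}), and the second by the terms $t=s+1$ of that
equation.  For large $H$, this gives
\begin{equation}
\label{eq:Omega}
\sqrt\Omega\leq(1+\eta)\biggl[1+\Bigl(\frac1{f_1}\sum_{k\geq H/R}f_k\Bigr)^{1/2}\biggr]\sqrt V
\leq(1+\eta)^2\sqrt V .
\end{equation}

Next, define
\begin{equation*}
c(R)=\int_{1/R}^Rv^2\omega(v)\,dv,\qquad
\Phi_i=\frac1{c(R)}\int_{1/R}^Rdv\;v\,\omega(v)\int_{z_i}^{z_i+v}\phi(z)\,dz\quad(i=0,1).
\end{equation*}
Each $\Phi_i$ is an average of $\phi$ over $[z_i,z_i+R]$ with a
probability density bounded by $C$.  The integral over $z$ telescopes
in the identity
\begin{equation*}
\int_{z_0}^{z_1}dz\int_{1/R}^Rdv\;v\,\omega(v)\,[\phi(z)-\phi(z+v)]=c(R)(\Phi_0-\Phi_1),
\end{equation*}
and the Cauchy--Schwarz inequality yields
\begin{equation}
\label{eq:bulk}
|\Phi_0-\Phi_1|\leq\sqrt{\ell\,\Omega/c(R)} .
\end{equation}

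We still have to control the two ends.  Let $T$ be the first point of
the chain in $[g,n]$.  Since $w_k=0$ for $k<g$, one has $\langle
Y\,|\,T\rangle=h_T$, and thus $V\geq\langle(h_T-h_0)^2\rangle$.  For
$Hg\leq t\leq\lceil e^RHg\rceil$, monotonicity of $f_k$ gives
\begin{equation*}
\P\{T=t\}\geq f_t\sum_{s=0}^{g-1}u_s\geq\frac1{Ct}.
\end{equation*}
Summing over this range, we get $(\Phi_0-h_0)^2\leq
C\sum_t(h_t-h_0)^2/t\leq CV$.

At the other end, $\Phi_1^2\leq(C/n)\sum_{s<n/2}h_{s+1}^2$.  For each
$s<n/2$, the terms of Eq. (\ref{eq:energy}) with $t>(1-\ve)n$
contribute at least $\ve nu_nf_n\bar h_s^2\geq\bar h_s^2/(Cn)$.  The
term $t=s+1$ contributes at least $(h_{s+1}-\bar h_s)^2/(Cn)$.  Hence
$\Phi_1^2\leq CV$.

Combining these two estimates with Eqs. (\ref{eq:Omega},
\ref{eq:bulk}), we find
\begin{equation*}
|\langle Y\rangle|=|h_0|\leq\Bigl[(1+\eta)^2\sqrt{\ell/c(R)}+C\Bigr]\sqrt V ,
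\end{equation*}
so that $\limsup K_1/\ell\leq(1+\eta)^4/c(R)$.  We finally let
$\eta\to0$ and $R\to\infty$.  An integration by parts gives
\begin{equation*}
c(\infty)=\frac{2\sin\pi\alpha}{\pi}\int_0^\infty\frac{v\,dv}{(e^v-1)^\alpha}
=-\frac{2\sin\pi\alpha}{\pi}\,\frac{d}{ds}
\frac{\Gamma(\alpha+s)\Gamma(1-\alpha)}{\Gamma(1+s)}\bigg|_{s=0}=c_\alpha ,
\end{equation*}
as required.

\section{Polynomials of higher degree}
\label{sec:crude}

We prove the second bound in Eq. (\ref{eq:K}) by showing that $O(\ell)$
independent cutouts, each of probability bounded below, suffice to
empty the window.  Fix a large integer $n_0$ that depends only on the
waiting time distribution.  For large $\ell$, one has $\ve n/3\geq
n_0$.  Define
\begin{equation*}
t_0=0,\quad t_1=1,\quad t_2=n_0,\qquad
t_{i+1}=t_i+\min\{t_i,\lfloor\ve n/3\rfloor\}\quad(i\geq2).
\end{equation*}
The number $M$ of cells $[t_i,t_{i+1})$ that meet $W$ satisfies
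$M\leq\ell/\ln2+C/\ve\leq2\ell$ for large $\ell$.  To each of these
cells we attach the family ${\mathcal J}_i$ of intervals $[j,k]$ with
\begin{equation*}
t_{i-1}<j\leq t_i,\qquad t_{i+1}\leq k<t_{i+2}.
\end{equation*}
These families are disjoint.  Each interval of ${\mathcal J}_i$ lies
inside $(0,n)$, contains the cell $i$, and meets only the cells $i-1$,
$i$ and $i+1$.

Let $l_-$, $l$ and $l_+$ be the lengths of these three cells.  The
total weight of the family is
\begin{equation*}
\sum_{J\in{\mathcal J}_i}\lambda_{|J|}=\sum_{s=1}^{l_-}(\rho_{l+s}-\rho_{l+l_++s})
=\ln\frac{u_l\,u_{l_-+l+l_+}}{u_{l_-+l}\,u_{l+l_+}} .
\end{equation*}
For $i\geq2$, one has $l_-\geq n_0-1$, and the ratios $l/l_-$ and
$l_+/l$ lie in $[1,2]$.  By Eq. (\ref{eq:u}), for large $n_0$ the
weight is then uniformly close to
\begin{equation*}
(1-\alpha)\ln\Bigl(1+\frac{l_-l_+}{l(l_-+l+l_+)}\Bigr)\geq(1-\alpha)\ln\frac98 .
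\end{equation*}
For $i=1$, it equals $\rho_{n_0}-\rho_{2n_0}$, which is positive for
large $n_0$.  Let $\zeta_i=1$ if at least one interval of ${\mathcal
J}_i$ is cut, and $\zeta_i=0$ otherwise.  The $\zeta_i$ are
independent, and their means satisfy $q\leq q_i<1$, where $q>0$
depends only on the waiting time distribution.

The set removed by ${\mathcal J}_i$ can be generated in two
independent steps.  One first draws a set $X_i$ from its law
conditioned on being nonempty, and then removes $X_i$ if $\zeta_i=1$.
Let us condition on all the $X_i$ and on all intervals outside the $M$
families.  Each $I_k$ with $k\in W$ in the cell $i$ is then a function
of $\zeta_{i-1}$, $\zeta_i$, $\zeta_{i+1}$ only (of those that are
defined).  A polynomial $P$ of degree at most $r$ is therefore a
combination of the orthonormal functions
\begin{equation*}
\prod_{i\in S}\frac{\zeta_i-q_i}{\sqrt{q_i(1-q_i)}},
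\end{equation*}
with $S$ contained in a union of $r$ such triples.  There are at most
$(8M)^r$ of these sets.  When all $\zeta_i=1$, the window is empty and
$P$ takes the value $P(0)$, while the square of each of the above
functions is at most $q^{-3r}$.  By the Cauchy--Schwarz inequality,
\begin{equation*}
P(0)^2\leq(8Mq^{-3})^r\,\langle P^2\rangle_{\rm cond} .
\end{equation*}
Averaging over the conditioning gives $K_r\leq(16q^{-3}\ell)^r$.

\end{document}
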